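# On Parallel Machine Scheduling with Unavailable Periods and an Always-Available Machine

Claude

*Autonomous unpublished manuscript*

**Keywords**: analysis of algorithms, parallel machine scheduling, availability constraints, approximation scheme.

## 1 Introduction

In the problem $P/NA/\sum w_jC_j$, a set $J$ of $n$ jobs must be processed on $m$ identical machines, where $m$ is part of the input. Job $j$ has a positive integer size $p_j$ and a positive integer weight $w_j$. Each machine comes with a list of unavailable periods with integer endpoints, the last of which may be infinite. The maximal intervals in which it is available are its *windows*. Every job must run without interruption inside one window, and the cost $\sum_j w_jC_j$ is to be minimized, where $C_j$ is the completion time of $j$. We assume throughout that $k\ge1$ machines are *free*, that is, always available. Without a free machine, no constant ratio is possible unless P = NP (Fu, Huo and Zhao [7]).

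The simplest case has one free machine and one machine that closes at time $T$. Lee and Liman [12] obtained the ratio $3/2$ for it with unit weights. Zhang and Ye [17] obtained $13/8$ for arbitrary weights by way of budgeted Max-Cut, and a fully polynomial approximation scheme is now known (see Kacem, Sahnoune and Schmidt [9]). Fu, Huo and Zhao [8] gave an approximation scheme for a constant number of machines and periods when $w_j=p_j$. For unit weights and one period per machine, Tan, Chen and Zhang [16] bounded the ratio of the Shortest Processing Time rule by $1+(m-1)/k$. See Lee [11] for related models and Diedrich et al. [5] for the makespan objective.

These results either fix the number of machines or lose a factor that grows with it. To our knowledge, no constant ratio was known for $k=1$, even if the other machines simply close at given times. We prove the following.

- For arbitrary weights and periods, there is a constant-factor approximation algorithm. Its ratio is $1+O(k^{-c})$ for an absolute constant $c>0$ (Theorem 1).
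- For unit weights and arbitrary periods, there is a polynomial time approximation scheme (Theorem 2).
- For arbitrary weights and at most one period per machine, there is a polynomial time approximation scheme (Theorem 3). This includes the capacitated problem of [12, 17] with any number of machines and arbitrary closing times.
- For arbitrary weights and two periods per machine, a ratio $1+\Omega(1/k)$ is NP-hard to achieve, for every fixed $k$ (Theorem 4).

Thus the weighted problem has an approximation scheme with one period per machine and is APX-hard with two. Our algorithms are randomized. They always return a feasible schedule, and the bounds on cost and running time hold in expectation. The constants are large, and we have not tried to optimize them.

We start from the graph of Skutella [14] and Zhang and Ye [17], in which jobs $i$ and $j$ are joined by an edge of weight $\min\{w_ip_j,w_jp_i\}$. Let $\Phi(X)$ be the optimal cost of a job set $X$ on a single free machine. It is attained by Smith's order of nonincreasing $w_j/p_j$, and it equals $\sum_{j\in X}w_jp_j$ plus the weight of the edges inside $X$. Equivalently,

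$$\Phi(X)=\frac12\sum_{j\in X}w_jp_j+\frac12\int_0^\infty\Big(\sum_{j\in X:\ w_j/p_j\ge\rho}p_j\Big)^2d\rho. \tag{1}$$

Since $\Phi$ is quadratic, a free machine can absorb the jobs of $o(\sqrt N)$ out of $N$ similar windows at a negligible cost. Our main task is to round a linear program with a loss this small, although a window may hold jobs on arbitrarily many time scales.

We use the flow rounding of Shmoys and Tardos [13] and Bansal's randomized version [3] of the Beck–Fiala method [4]. Controlling a bin packing solution through prefixes of a sorted list is an idea from [6, 10]. The geometric rounding, shifting and enumeration in Section 4 follow the schemes [1, 15] for machines that are always available.

## 2 Rejecting Jobs to a Free Machine

Let $OPT$ be the optimal cost, let $\varepsilon>0$ be sufficiently small with $1/\varepsilon$ an integer, and put $t_h=(1+\varepsilon)^h$. We treat each window as a separate machine. The size of a set of jobs is the sum of their sizes.

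**Lemma 1** *For disjoint job sets, $\sqrt{\Phi(X\cup Y)}\le\sqrt{\Phi(X)}+\sqrt{\Phi(Y)}$. A schedule of cost $C$ that omits a set $R$ can be completed, by changing only one free machine, to a schedule of cost at most $(\sqrt C+\sqrt{\Phi(R)})^2$.*

**Proof.** By (1), $\Phi$ is a positive semidefinite quadratic form in the incidence vector, which gives the first claim. For the second, add $R$ to a free machine and put its jobs in Smith's order. ■

In particular, $\Phi(X_1\cup\dots\cup X_q)\le q\sum_i\Phi(X_i)$ and $OPT\le\Phi(J)\le n\cdot OPT$. Call a possibly random set $R$ *negligible* if $\mathbb E\,\Phi(R)=O(\varepsilon^2)OPT$. By Lemma 1 and the Cauchy–Schwarz inequality, an algorithm aiming at the ratio $1+O(\varepsilon)$ may *reject* $O(1)$ negligible sets and add them at the end.

We often bound $\Phi(R)$ as follows. Suppose that each $j\in R$ has a class $h(j)$, and that the jobs of class $h$ have total size at most $\mu t_h$. Running the classes in increasing order gives

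$$\Phi(R)\le\frac{2\mu}{\varepsilon}\sum_{j\in R}w_jt_{h(j)}. \tag{2}$$

**Lemma 2** *Suppose that a schedule of cost $C$ uses $q$ fictitious copies of an interval that is contained in $\kappa\ge q$ real windows. Then the copies can be eliminated, without delaying any retained job, by rejecting a set $R$ with $\Phi(R)\le q^2C/\kappa$.*

**Proof.** Reject the jobs of the $q$ cheapest of these windows, which cost at most $qC/\kappa$ together. Move the jobs of the copies into them. ■

## 3 Approximation Algorithm for Arbitrary Unavailable Periods

Our linear program is defined for a set of jobs, at most two *families* of windows, and a set of *boxes*. Boxes are needed only in Section 4. A box $b$ has a time $d_b$ and accepts only jobs up to a given size limit. A *unit box* holds one job, and a *volume box* holds jobs of total size at most $v_b$.

A *configuration* of a window $W$ is a possibly empty set $S$ of jobs that fits in $W$. Its cost $c(W,S)$ is that of running $S$ in Smith's order from the start of $W$. With $\Pi=10\Phi(J)$, the program is

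$$\begin{aligned}
\min\ &\sum_{W,S}c(W,S)y_{W,S}+\sum_{j,b}w_jd_bx_{jb}+\Pi\sum_j\xi_j\\
\text{s.t. }&\sum_Sy_{W,S}=1&&\text{for each window }W,\\
&\sum_{W}\sum_{S\ni j}y_{W,S}+\sum_bx_{jb}+\xi_j=1&&\text{for each job }j,\\
&\sum_jx_{jb}\le1\quad\text{or}\quad\sum_jp_jx_{jb}\le v_b&&\text{for each unit or volume box }b,
\end{aligned} \tag{3}$$

with nonnegative variables, and with $x_{jb}=0$ if $j$ exceeds the limit of $b$.

**Lemma 3** *Program (3) can be solved in polynomial time within an additive error $\varepsilon\,OPT/n$.*

**Proof.** Deleting jobs from a configuration does not raise its cost, so the job constraints may be written with $\ge$. Their dual variables $\pi_j$ then lie in $[0,\Pi]$. Separating the dual requires maximizing $\sum_{j\in S}(\pi_j-w_jC_j)$ over the configurations of a window, and we may assume that every term is nonnegative.

Round each term down to a multiple of $\gamma$. Scan the jobs in Smith's order, keeping the smallest load that attains each rounded profit. A smaller load is better for every continuation, so this finds a configuration within $n\gamma$ of the best, in time polynomial in the input size and $\Pi/\gamma$.

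We therefore either find a violated constraint or certify feasibility after raising the dual variable of each window by $n\gamma$. As in [10], the ellipsoid method produces polynomially many columns on which (3) has optimum within $O(n\gamma)$ per window of the true optimum. Since $\Pi\le10n\cdot OPT$, a polynomial value of $\Pi/\gamma$ suffices. ■

**Lemma 4** *Let the coordinates of $y\ge0$ be divided into groups, each summing to 1. Let $A\ge0$ be a matrix with column sums at most $1/4$. In expected polynomial time we can sample a 0–1 vector $z$ with one 1 in each group, such that $\mathbb Ez=y$ and $\|A(z-y)\|_\infty\le1$. Moreover, for every vector $a$ with entries in $[0,2]$,*

$$\Pr\big[|a\cdot z-a\cdot y|\ge t\big]\le2\exp\big(-\Omega(t^2/(a\cdot y+t))\big).$$

**Proof.** Bansal [3, Theorem 1.2] proves the following. Suppose that an iterated rounding algorithm always preserves at most $(1-\delta)f$ linear equations when $f$ variables are fractional. Then it has a randomized version that retains its guarantees, preserves marginals, and satisfies Bernstein's inequality with the exponent divided by $20/\delta$.

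We preserve the sums of the groups that are still fractional, of which there are at most $f/2$. We also preserve the rows whose entries on fractional variables sum to more than 1, of which there are at most $f/4$. Once released, a row changes by at most 1. So $\delta=1/4$ works. ■

Fix a solution of (3) of value $\Lambda\le4\Phi(J)$. The following definitions are made separately for each family.

**Pieces and levels.** Cut each configuration with $y_{W,S}>0$ into *pieces*, working backwards. If the last remaining job finishes at time $C$, the jobs finishing in $(C/(1+\varepsilon),C]$ form a piece. Its *mass* is $y_{W,S}$, and its *class* is the $h$ with $C\in(t_{h-1},t_h]$. The pieces of a configuration have distinct classes. Each piece other than the earliest has size at least $\varepsilon C/2$.

Order the pieces of a class by nonincreasing size. A piece has *level* $g$ if one plus the mass preceding it lies in $[2^g,2^{g+1})$. We always write $N=2^g$. Within a class, level $g$ has mass at most $N+1$, and at least $N-1$ if level $g+1$ is nonempty.

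Choose $g_0$ with $2^{g_0}=\varepsilon^{-O(1)}$ large enough for the estimates below, and put $K=2^{g_0}+1$. The levels below $g_0$ form the *head* of the class. A *label* is a box, a head, or a pair $(h,g)$ with $g\ge g_0$.

A piece of level $g\ge g_0$ is *deep* if its configuration has at least $N^{0.05}$ later pieces of level $g$. The label $(h,g)$ is *rich* if its deep pieces have mass at least $N^{0.8}$, and *poor* otherwise. Put $E=N^{0.52}$ for a rich label and $E=N^{0.42}$ for a poor one.

**Slots.** Let $v$ be the largest size of a piece of $(h,g)$. Each occurrence of a job $j$ in such a piece is a *slot* of size $p_j$. Its *width* is $2^{-r}$ if $v2^{-r-1}<p_j\le v2^{-r}$ with $0\le r<g$. Otherwise $p_j\le v/N$, the slot is *tiny*, and its width is $p_j/v$. The slots of a piece have total width at most 2. List the slots of the label in order of size. The *mean width* of a set of slots is the sum of their widths, each multiplied by the mass of its piece.

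Once a configuration is chosen for every window, we call $(h,g)$ *good* if:

1. in every segment of its list, the chosen slots have total width at least the mean width minus $E$;
2. at most $2N$ of its pieces are chosen, and at least $N/4$ pieces of class $h$ and level $g-1$ are chosen;
3. in case it is rich, at least $N^{0.8}/2$ of its deep pieces are chosen.

**Lemma 5** *Configurations can be chosen with marginals $y$ so that each label $(h,g)$ is good with probability at least $1-N^{-2}$.*

**Proof.** Cut the list into at most $8N$ consecutive cells, each of mean width at most 2. Create a row of $A$ for each dyadic interval of cells. Its entry for a configuration is $N^{-0.1}$ times the width of that configuration's slots in the interval, counting only pieces that are not deep. A column sum is at most

$$\sum_{g\ge g_0}2(N^{0.05}+1)(g+4)N^{-0.1}\le\frac14,$$

so Lemma 4 applies.

An interval of cells is a disjoint union of at most $2(g+4)$ dyadic intervals. Hence the pieces that are not deep cause an error of at most $2(g+4)N^{0.1}$ in it. The deep pieces contribute mean width $O(N)$, or $O(N^{0.8})$ if the label is poor. In both cases their error exceeds $E/2$ with probability at most $2\exp(-\Omega(N^{0.04}))$.

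There are $O(N^2)$ intervals of cells, and shrinking a segment to whole cells loses mean width at most 4. A union bound gives the first condition. The other two follow directly from the tail bound. ■

**Lemma 6** *Let $(h,g)$ be good, and let $X$ be a set of jobs of size at most $v$ each. Suppose that, for every $p$, the number of jobs of size at least $p$ in $X$ differs by less than 1 from the mass of the slots of size at least $p$. Then $X$ can be packed into the places of the chosen pieces of $(h,g)$ and at most $N^{0.03}E$ bins of capacity $v$.*

**Proof.** In the size range $(v2^{-r-1},v2^{-r}]$, set aside the $\lceil2^rE+2\rceil$ largest jobs, or all of them if there are fewer. By the first condition, at every size threshold the range now has at least as many chosen slots as jobs. So its remaining jobs can be matched to slots in sorted order. The jobs set aside have total size at most $(E+3)v$.

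The jobs of size at most $v/N$ exceed the total size of the chosen tiny slots by at most $Ev+2v/N$. Fill the space of the tiny slots greedily, piece by piece. If any job remains, each piece wastes at most $v/N$, so jobs of total size at most $(E+3)v$ remain.

All remaining jobs fit in $2(g+1)(E+3)+1\le N^{0.03}E$ bins. ■

We can now state the

**Rounding Algorithm**

**Step 1.** The solution assigns each job fractionally to labels and to the penalty option $\xi_j$. Charge $w_jd_b$ for box $b$, $w_jt_h$ for a label of class $h$, and $\Pi$ for the penalty. Round this assignment within its support, without increasing the total charge. Do so in such a way that, for each label and each $p$, the number of its jobs of size at least $p$ changes by less than 1. Let $H_h$ be the set given to the head of class $h$. Run the remaining steps separately for each family.

**Step 2.** Choose configurations by Lemma 5, and regard their pieces as empty places. Reject the jobs of every label $(h,g)$ that is not good. Pack those of every good label by Lemma 6.

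**Step 3.** For each good $(h,g)$, put its bins in the places of distinct chosen pieces of class $h$ and level $g-1$, selected uniformly at random. Call the former content of such a place a *bundle* of $(h,g)$. If $(h,g)$ is poor, reject its bundles.

**Step 4.** Give each window, independently, at most one mark, using mark $g\ge g_0$ with probability $N^{-0.55}$. In a window with mark $g$, reject the contents of all places of level $g$.

**Step 5.** For each good rich $(h,g)$, consider its chosen deep pieces in windows with mark $g$. If there are at least $N^{0.25}/4$ of them, distribute its bundles evenly among their places, delaying later jobs as needed. Otherwise reject its bundles. Finally, shift all jobs to the left within their windows.

Step 1 is a minimum cost flow computation, as in [13]. Each label has a path with one entry node for each job, in order of nonincreasing size. The flow on each arc of the path is bounded by the floor and the ceiling of its fractional value. The total charge is at most $(1+\varepsilon)^2\Lambda<\Pi$, so no job takes the penalty.

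**Lemma 7** *The Rounding Algorithm has the following properties.*

*(a) Every window receives a feasible schedule. Every box respects its size limit and its capacity, after the largest job of each volume box is deleted.*

*(b) Each job of $H_h$ can be run in a window of its family so as to finish in $(t_{h-2},t_h]$. Without its $K$ largest jobs, $H_h$ has size at most $K\lambda_h$, where $\lambda_h$ is the longest overlap of a window of the family with $[t_{h-2},t_h]$.*

*(c) If jobs in box $b$ are counted as finishing at $d_b$, and jobs in $H_h$ at $t_h$, the expected cost is at most $(1+\varepsilon)^3\Lambda$. The rejected set $R$ satisfies $\mathbb E\,\Phi(R)\le\varepsilon^2\Lambda$.*

**Proof.** A bin fits in any place of the preceding level. Step 5 puts at most $5N^{0.3}$ bundles in one place, so the bundles inserted in a window up to class $h$ have total size at most $10N^{0.3}t_h/\varepsilon$. Let $h$ be the class of the last deep piece of level $g$ in this window. The last piece of level $g$ has size at least $\frac\varepsilon2t_{h-1}(1+\varepsilon)^{N^{0.05}}$, which is larger, and its place has been emptied. Hence the window is not overfilled.

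If a set has $n(p)$ jobs of size at least $p$, its size without its $i$ largest jobs is $\int_0^\infty(n(p)-i)^+dp$. With $i=1$, this proves the claim for volume boxes.

For a head, let $n_P(p)$ be the same count for a piece $P$, and let $y_P$ be its mass. The head has mass at most $K-1$, so

$$(n(p)-K)^+\le\sum_Py_P\,(n_P(p)-1)^+.$$

A piece without its first job runs inside $[t_{h-2},t_h]$. Integrating therefore proves (b).

A job of class $h$ finishes by $t_h$ in an unmarked window, and by $N^{0.35}t_h$ in a window with mark $g$. It ends up in a window with mark $g$ with probability at most $N^{-0.55}+4N^{-0.45}$. The second term bounds the probability that it belongs to a bundle of a rich label $(h,g)$. Its expected delay is thus at most $\sum_{g\ge g_0}5N^{-0.1}t_h\le\varepsilon t_h$, which proves the cost bound.

Fix $g$. The rejections outside Step 4 satisfy the following bounds.

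| Reason | Rejected size in class $h$ | Probability for a given job |
|---|---|---|
| $(h,g)$ is not good | $(N+2)t_h$ | $N^{-2}$ |
| bundle of a poor $(h,g)$ | $N^{0.45}t_h$ | $4N^{-0.55}$ |
| bundle rejected in Step 5 | $N^{0.55}t_h$ | $N^{-2}$ |

The last entry is a Chernoff bound. By (2), each of these sets has expected $\Phi$-value $O(N^{-0.1}\Lambda/\varepsilon)$.

For Step 4, condition on Steps 1–3 and put $\theta=N^{-0.55}$. A job is rejected by mark $g$ with probability at most $\theta$. Given that it is, the expected number of emptied places of level $g$ in any class is at most one plus $\theta$ times the number of chosen pieces of that class and level. The latter number has mean at most $2N$. The argument for (2) then gives the bound $O(\theta(1+2\theta N)\Lambda/\varepsilon)=O(N^{-0.1}\Lambda/\varepsilon)$ again.

By Lemma 1 and Minkowski's inequality,

$$\sqrt{\mathbb E\,\Phi(R)}\le\sum_{g\ge g_0}O(N^{-0.05})\sqrt{\Lambda/\varepsilon}\le\varepsilon\sqrt\Lambda.\qquad■$$

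**Lemma 8** *Suppose that all windows of a family lie in $[A,B]$, where $B$ may be infinite. Then its sets $H_h$ can be scheduled on $q=\varepsilon^{-O(1)}$ copies of $[A,B]$, with $H_h$ finishing by $t_{h+1}$.*

**Proof.** By Lemma 7(b), $H_h$ fits in $4K+1$ bins of capacity $\min\{t_h,B\}-A$. Choose $r=O(\varepsilon^{-1}\log\varepsilon^{-1})$ with $\sum_{i\ge1}t_{h-ir}\le\varepsilon t_h$. Classes congruent modulo $r$ share $4K+1$ copies and run in increasing order, so class $h$ finishes by $t_{h+1}$. At most three nonempty classes have $t_{h+1}>B$, and these receive copies of their own. ■

**Theorem 1** *There is an absolute constant $c>0$ such that $P/NA/\sum w_jC_j$ with $k\ge1$ free machines has a randomized polynomial time algorithm with performance guarantee $1+O(k^{-c})$. In particular, one free machine suffices for a constant guarantee.*

**Proof.** Use one family consisting of all windows, and no boxes. Lemmas 3, 7 and 8 give a schedule of expected cost $(1+O(\varepsilon))OPT$ that omits a negligible set and uses $q$ copies of $[0,\infty)$. The running time is polynomial in the input size and $1/\varepsilon$.

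For large $k$, choose $\varepsilon=\Theta(k^{-c})$ with $q^2/k\le\varepsilon^2$, and apply Lemma 2. For the remaining values of $k$, fix $\varepsilon$ and reject the jobs of all $q$ copies. By Lemma 1 this loses a factor $O(q)$. ■

## 4 Two Approximation Schemes

We now remove the need for many free machines in two cases. In this section $\varepsilon$ is fixed. To *guess* a quantity is to try polynomially many values. We discard the guesses that fail and return the best schedule found.

**Theorem 2** *For unit weights, arbitrary unavailable periods and at least one free machine, there is a randomized polynomial time approximation scheme.*

**Proof.** Put $\kappa=K^2/\varepsilon^3$ and $\delta=\varepsilon^4/\kappa^2$. Guess $D\in[\delta\,OPT,2\delta\,OPT]$. In an optimal schedule, at most $1/\delta$ jobs finish after $D$. Guess these jobs, their windows and their order. In each such window, guess the start of the first of them, rounded up to a power of $1+\varepsilon$ if positive, and capped at the latest feasible start. Schedule them from that time, and end the window there. Then end all windows by $D$. This loses a factor of at most $1+\varepsilon$.

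For each $h\ge-1$ with $t_{h-2}<D$, select the $\kappa$ windows having the longest overlap with $I_h=[t_{h-1},t_h]$, adding empty windows if necessary. Break ties by earliest start and then by a fixed order. Let $\ell_h$ be the shortest selected overlap. Cut out each selected overlap, and make it a volume box with that length as capacity and with time and size limit $t_h$. The remaining parts of the windows form one family, for which $\lambda_h\le\ell_{h-1}+\ell_h$.

If a window is selected for $I_h$ and contains $I_{h+1}$, it is selected for $I_{h+1}$. Indeed, any window preferred to it for $I_{h+1}$ also contains $I_{h+1}$ and starts no later, so it was preferred for $I_h$ as well.

Now consider a job of the optimal schedule that overlaps a box without being contained in it, and that finishes in $(t_{h-1},t_h]$. It is running at time $t_{h-1}$, and its window is selected for $I_{h-1}$ or $I_h$. So there are at most $2\kappa$ such jobs for each $h$. Add $2\kappa$ unit boxes with size limit $t_h$ and time 0 for each $h$. The optimum of (3) and the cost of the guessed jobs now sum to at most $(1+\varepsilon)OPT$.

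Run the Rounding Algorithm. Reject the jobs in unit boxes, the largest job of each volume box, and the $K$ largest jobs of each $H_h$. For each $h$, also reject the contents of the $2K$ volume boxes with the fewest jobs. By (2), these contents have expected $\Phi$-value $O(K^2/(\varepsilon\kappa))OPT$, so they are negligible.

By Lemma 7(b), $K$ emptied boxes of $I_{h-1}$ and $K$ of $I_h$ have enough total capacity for the rest of $H_h$. Fill them in turn, rejecting the job that overflows each one.

Apart from negligible sets, we have rejected at most $6\kappa$ jobs of size at most $t_h$ for each $h$, and always $t_h\le2D$. By (2), their $\Phi$-value is $O(\kappa^2D/\varepsilon^2)=O(\varepsilon^2)OPT$. ■

**Theorem 3** *For arbitrary weights, at most one unavailable period per machine and at least one free machine, there is a randomized polynomial time approximation scheme.*

**Proof.** Every window is either *closing*, of the form $[0,b]$, or *open*, of the form $[a,\infty)$. With $q$ from Lemma 8, put

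$$\kappa=\frac{q^2}{\varepsilon^2},\quad\kappa'=\frac{(q+\kappa)^2}{\varepsilon^2},\quad M=\frac{\kappa+\kappa'}{\varepsilon^2},\quad\eta=\frac1{12M},\quad Q=\frac{4n^3}{\varepsilon^2}.$$

The *main* windows are the $\kappa$ longest closing windows and the $\kappa'$ earliest open windows. Let $\alpha$ be the end of the $\kappa$th longest closing window, or 0 if there is none. Let $\beta$ be the start of the $\kappa'$th earliest open window, or $\infty$ if there is none. The other windows lie in $[0,\alpha]$ or in $[\beta,\infty)$. By Lemma 2, we may use $q$ fictitious copies of $[0,\alpha]$ and $q+\kappa$ of $[\beta,\infty)$.

First reject the jobs with $w_jp_j\le\varepsilon^2\Phi(J)/n^3$, which form a negligible set. In any schedule of cost at most $4\,OPT$, each remaining job satisfies $C_j\le Qp_j$.

*A structured schedule.* A job in a main window is *early* if it finishes by $\alpha$. It is *late* if it is not early and starts at or after $\beta$. Otherwise it is a *middle* job. Jobs in the other closing windows are early, and jobs in the other open windows, including fictitious ones, are late.

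Start from an optimal schedule and modify each main closing window as follows. Move its late jobs to a fictitious copy of $[\beta,\infty)$. Rank its middle jobs by nonincreasing size, and call the first $M$ *pinned*. Split the middle jobs into $M$ possibly empty sets by rank modulo $M$, and move the cheapest set to a free machine.

Each of these sets has size at least $1/M$ times that of the unpinned middle jobs. All sets moved in this way have joint $\Phi$-value at most $\kappa\,OPT/M$, so the cost remains $(1+O(\varepsilon))OPT$. In the resulting schedule, also pin the last middle job of every main window. Then early jobs have $p_j\le\alpha$, late jobs have $p_j>\beta/Q$, and unpinned middle jobs have $\alpha/Q\le p_j\le\beta$.

Consider the size bands $((n/\eta)^i,(n/\eta)^{i+1}]$, $i\ge0$, that lie inside $(\alpha,\beta/Q)$. Their jobs are all middle jobs, so they occupy at most $\kappa+\kappa'$ windows. Hence, for some residue of $i$ modulo $M$, the jobs in the bands with that residue form a negligible set. Guess the residue and reject them.

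The deleted bands divide the remaining jobs into *blocks* by size. All early jobs lie in the lowest block and all late jobs in the highest. Within a block, the sizes of unpinned middle jobs lie in a known range of polynomial ratio. All jobs in blocks below that of $j$ have total size at most $\eta p_j$.

*Cutting the main windows.* For a main window $[a,b]$, let $e$ be $a$ plus the size of its early jobs. Let $P$ and $u$ be the sizes of its pinned and unpinned middle jobs. By construction,

$$e+P+(1+1/M)u\le b.$$

Write $\langle\cdot\rangle$ for rounding up to a power of $1+\eta$, with $\langle0\rangle=0$. Guess the pinned jobs and the numbers

$$\bar u=\langle(1+9\eta)u\rangle,\qquad x=\min\{\langle e\rangle,\ \alpha,\ b-P-(1+\eta)\bar u\},$$

taking $x=a$ if there are no early jobs. Since $(1+\eta)\bar u\le(1+12\eta)u$, we have $e\le x\le(1+\eta)e$ and

$$x':=x+P+(1+\eta)\bar u\le\min\{b,\ (1+12\eta)(e+P+u)\}.$$

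The *early family* consists of the nondegenerate intervals $[a,x]$ and the closing windows that are not main. The *late family* consists of the intervals $[\max\{\beta,x'\},\infty)$ of the main open windows, the other open windows, and $\kappa$ fictitious copies of $[\beta,\infty)$. These families hold the early and late jobs with a loss of a factor at most $1+12\eta$. We reserve $[x,x']$ for the middle jobs.

*Layouts.* Fix a block and a main window. For each unpinned middle job $j$ of the block in this window, let $U_j$ be the total size of such jobs up to and including $j$. A *run* is a maximal sequence of them that is not interrupted by a pinned job and whose values $U_j$ lie in one interval $(s/(1+\eta),s]$, with $s$ a power of $1+\eta$. Replace each run by boxes.

- Each job larger than $\eta^2s$ becomes a unit box. Its size limit and its reserved length are the job's size rounded up to a multiple of $\eta^3s$.
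- The other jobs become one volume box with size limit $\eta^2s$. Its capacity is their total size rounded up to a multiple of $\eta^2s$. Its reserved length is the capacity plus $\eta^2s$.

A pinned job reserves its own size. We call the resulting sequence of boxes and pinned jobs of the block a *layout*. The time of an item is $x$ plus the reserved lengths up to and including it.

For a job $j$ in a run with value $s$, the boxes through the end of that run reserve at most

$$(1+\eta)s+2\eta^2s\,(2/\eta+M+2)\le(1+7\eta)s\le(1+9\eta)U_j.$$

Thus the boxes reserve at most $\bar u$ in all, and each middle job has an item whose time is at most $1+9\eta$ times its completion time.

There are $O_\varepsilon(\log n)$ possible values of $s$, a constant number of descriptions for each run, and a constant number of pinned jobs and main windows. So the layouts of one block on all main windows can be enumerated in polynomial time.

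*The algorithm.* For each block, try all layouts whose boxes reserve at most $\bar u$ in each main window. Solve (3) for its unpinned jobs with these boxes. Give the early family to the lowest block and the late family to the highest. Keep the layouts that minimize the value found plus the cost of the pinned jobs. For the right guesses, these values sum over the blocks to $(1+O(\varepsilon))OPT$.

Round each block. Rejections occur only in the at most two blocks that have a family. By Lemma 8, the heads fit in the remaining fictitious windows. By Lemma 7(a), the content of each box fits in its reserved length.

In each main window, run the items from time $x$ without idle time, taking the blocks in increasing order. Lower blocks delay a job $j$ by at most $\eta p_j$. The highest block that places a job in a box of this window puts at most $\bar u$ in its boxes, and all lower blocks together put at most $\eta\bar u$ in theirs. Hence everything finishes by $x'$. Lemmas 2 and 1 complete the schedule. ■

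## 5 Hardness with Two Unavailable Periods

We reduce from minimum vertex cover in cubic graphs. For some constant $\gamma\in(0,1)$, it is NP-hard to approximate within $1+\gamma$ [2]. Each vertex will have its own time scale. Each edge will be a chain of tightly filled windows that forces a payment at one of its ends. The main difficulty is to keep a few evicted jobs from loosening a whole chain. The notation of this section is independent of the previous two.

Let the graph have vertices $1,\dots,\nu$ and edges $1,\dots,r$. Fix $k$, and put $L=\lceil4000/\gamma\rceil$ and $s=61$. Let $Z$ be a sufficiently large constant integer multiple of $\nu^2$, and put

$$R=2Z,\qquad G=R^{30},\qquad B=G^2=R^{s-1},\qquad Y=Z^9.$$

Besides the $k$ free machines, we specify finite windows. Each lies on its own machine, which is unavailable before and after it. Sizes are first given *nominally* and then perturbed.

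**The trunk.** Vertex $v$ has a *stage*, which is the sequence of job classes

$$c_0,\ a_1,\ c_1,\ \dots,\ a_{s-1},\ c_{s-1},\ d_0,\ d_1,\ \dots,\ d_{2s-1}.$$

In units of $B^{-v}$, the nominal sizes of $c_i$, $a_i$ and $d_j$ are $R^i$, $(R+1)R^{i-1}$ and $R^{s-j}$. The last class is identified with $c_0$ of the next stage. We call the jobs of these classes *trunk jobs*. Within a stage, let $\ell$ be the nominal size of $d_0$, and put $\tau=2G\ell$ and $\sigma=6B\ell/Y$.

Consecutive classes are joined by windows called *links*. A link has an *intended content* with two *sides*, one from each class, and its nominal length is the nominal size of that content.

- Up to $d_0$, the content is $Z$ jobs of the earlier class and one of the later class. These *rising* links start at time $\tau$.
- After $d_0$, it is one job of the earlier class and $Z$ of the later class. These *falling* links start at time $\tau/G$.

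A job of $d_0$ has *mass* $1/B$. The other masses are determined by giving the two sides of each link equal mass. This is consistent because a stage has $2s-1$ steps of each kind.

For an edge $e=uv$ with $u<v$, take the classes from $d_0$ of stage $u$ to $d_0$ of stage $v$. Each receives jobs of *color* $e$: *low* jobs of total mass 1 and *high* jobs of total mass 1. Between consecutive classes, create links of color $e$ whose intended contents have total mass 1 on each side.

Every stage also has a class $z$ of $3B$ low and $3B$ high jobs, each of nominal size $4\ell$ and mass $1/B$. It has two further kinds of windows, both starting at $\tau$.

- For each incident edge $e$, there are $B$ *connectors* of color $e$ and nominal length $5\ell$. Each is intended for one $d_0$-job and one $z$-job, which are its two sides.
- There are $3B/Y$ *taps* of length $(4Y+2)\ell$.

The mass $\mu_W$ of a link or connector $W$ is the mass of the trunk jobs intended for it.

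**Perturbations and weights.** Put $\Delta=Z^{2s}$ and $\iota=B^{-\nu}/(4\Delta r)$. Let $b=1$ for a high job and $b=0$ for a low job. A trunk job of mass $\mu$ and color $e$ is lengthened by $\iota\mu(\Delta e+b)$, and a $z$-job by $\iota b/B$. A link or connector $W$ of color $e$ is lengthened by $\iota(\Delta e\mu_W+\mu')$, where $\mu'$ is the mass of one side. Nominal sizes are multiples of $B^{-\nu}$, so jobs that fit in such a window also fit nominally.

The *horizon* $\theta$ of a class is $\tau$ for $z$, for $d_0$, and for $a_i,c_i$ with $i\ge1$. It is $\tau/G$ for $d_j$ with $j\ge1$. A job of mass $\mu$ has weight $\mu/(r\theta)$.

**The vertex gadget.** Each stage has a *vertex window* $[\sigma,2\sigma]$ and the following jobs:

- $k$ *blockers*, each of size $L\sigma$ and weight $10L/\sigma$;
- one *rock* of size $\sigma$ and weight $1/\sigma$;
- $3B/Y$ equal *grains* of size $2\ell$, with total size $\sigma$ and total weight $10/\sigma$.

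The instance has polynomial size, and scaling makes all data integral.

**Lemma 9** *If $U$ is a vertex cover, then $OPT\le10kL^2\nu+L|U|+1000\nu$.*

**Proof.** Assign each edge to one of its ends in $U$. At that end, its connectors take high $d_0$-jobs and low $z$-jobs. Moving away from that end, each of its links takes low jobs of the nearer class and high jobs of the farther class. At the other end, its connectors take low $d_0$-jobs and high $z$-jobs. The remaining $z$-jobs go to the taps, $Y$ to each.

Put one blocker of each stage on each free machine, with smaller scales first. If $v\notin U$, its taps hold only low jobs. Each then takes a grain, and the rock goes to the vertex window. If $v\in U$, the grains go to the vertex window and the rock follows a blocker.

No finite window is longer than its start time, so each trunk or $z$-class costs at most 4. There are at most $243$ such classes per stage. A gadget costs at most $10kL^2+23$, plus $L$ if $v\in U$. ■

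For the converse, call a trunk job or $z$-job *stray* if it runs on a free machine, in a vertex window, or in a window starting after its horizon.

We give each trunk job a *price*, equal to its nominal size times a *density*. In stage $v$, the density is $B^vZ^i$ for $a_i$ and $c_i$, and $B^{v+1}2^{2s-1-j}$ for $d_j$. Scale all prices so that a unit mass of $c_0$ has price 1. The prices per unit mass of $c_i$, $a_i$ and $d_j$ are then $2^i$, $2^iZ(1+1/R)$ and $4^{2s-1-j}$ in every stage. All lie in $[1,Z^2]$.

**Lemma 10** *Let $W$ be a link, or a connector that holds a $z$-job of its stage. Suppose that its non-stray trunk jobs differ from the intended content in their classes or numbers. Then their price is below the intended price by at least $\mu_W/(8Z^2)$.*

**Proof.** We show that the loss is at least a fraction $1/(4Z^2)$ of the price of one side. Measure sizes in units of $B^{-v}$ and densities in units of $B^v$, where $v$ is the stage of $W$.

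Jobs of classes preceding $c_0$ have size at least $R$ and density at most $4^s\le Z/2$. Classes after $d_0$ are stray in a rising link or connector, and classes after $d_{2s-1}$ are stray in a falling link. Hence, in a rising link and for $1\le i\le s$:

$(*)$ A non-stray job of size less than $R^i$ has density at most $Z^{i-1}/2$, unless it belongs to $a_{i-1}$ or $c_{i-1}$.

Suppose first that $W$ is intended for $Z$ jobs of $a_i$ and one of $c_i$. Its length is less than $R^{i+1}$. The equation $x(R+1)+yR=Z(R+1)+R$ has $(Z,1)$ as its only solution in nonnegative integers. Any other content therefore leaves a length of at least $R^{i-1}$ that is empty or filled at no more than half the density. This loses a fraction $1/(2R)$ of the price of the $c_i$-job.

Suppose next that $W$ is intended for $Z$ jobs of $c_{i-1}$ and one large job, of class $a_i$ or, if $i=s$, of class $d_0$. Let $\rho$ be the density of the large job. The length of $W$ is at most $1.6R^i$, and every other possible density is at most $\rho/2$. There are three cases.

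- No job of density $\rho$ is present. Then at least a fifth of the large job's price is lost.
- A $c_i$-job replaces the $a_i$-job. By $(*)$, at least $\rho R^{i-1}/2$ is lost.
- The right large job is present. The remaining length is $ZR^{i-1}$, and $x(R+1)+yR=ZR$ forces $x=0$. By $(*)$, any unintended filling loses at least $R^{i-2}Z^{i-1}/2$. This is a fraction $1/(4Z^2)$ of the price of that side.

In a falling link intended for $d_{j-1}$ and $d_j$, at most one $d_{j-1}$-job fits. Its density is twice that of $d_j$, and every other possible job has at most half the density of $d_j$. So any deviation loses at least half the price of a $d_j$-job. In a connector, any content other than a $d_0$-job loses at least half the price. ■

Call a grain *exposed* if it runs on a free machine, in the vertex window of its own stage, or in a window starting at or after $2L\sigma$.

**Lemma 11** *In a schedule of cost at most $20kL^2\nu$, the vertices with at least a tenth of their grains exposed form a vertex cover.*

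**Proof.** *Stray jobs.* In every class, the size per unit mass is at least $G\theta/4$. The vertex windows are disjoint in time, so together they act as one machine. Jobs of one class with total mass $x$ on the free machines and in vertex windows therefore cost at least $x^2G/(8(k+1)r)$. Every other window that starts after $\theta$ starts no earlier than $G\theta$, and mass $x$ costs at least $xG/r$ there. Summing over the $O(\nu)$ classes, the stray mass is $O(\nu^2)/\sqrt G\le Z^{-14}$.

A non-stray $z$-job fits only in a connector or tap of its own stage. These windows have exactly $6B$ places for such jobs, so at most $Z^{-14}B$ places are empty. The room left by the $z$-jobs in the taps, together with the connectors that lack a $z$-job, is at most $7B\ell/Y$. Non-stray trunk jobs in this room have size at least $B\ell/2$ per unit mass, so their mass is at most $14/Y$ per stage.

Consequently, all trunk jobs except a mass of $Z^{-8}$, whose price is at most $Z^{-6}$, are non-stray and lie in windows covered by Lemma 10.

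*Classes.* Call a link or connector *regular* if it holds the intended numbers of jobs of the intended classes. The intended prices sum to the total price of all trunk jobs. By Lemma 10, and since a connector without its $z$-job loses its whole price in this count, the irregular windows have mass at most $8Z^2\cdot Z^{-6}\le Z^{-3}$. The trunk jobs outside regular windows have the same total mass.

*Colors.* Write $\mu_j$ and $e_j$ for the mass and color of a trunk job, and $e_W$ for the color of a window. Masses are multiples of $Z^{1-2s}/B$, and a side has mass at most $1/B$. By the choice of $\Delta$, every regular window satisfies $\sum_{j\in W}\mu_j(e_j-e_W)\le0$.

Put $F(e)=-(r-e)^2$, so that

$$(e_j-e_W)^2=F(e_W)-F(e_j)+2(r-e_W)(e_j-e_W).$$

Multiply by $\mu_j$ and sum over the trunk jobs in regular windows. For each color, all jobs and all windows have equal total mass. Hence

$$\sum\mu_j(e_j-e_W)^2\le\sum\mu_j\big(F(e_W)-F(e_j)\big)\le r^2Z^{-3}.$$

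Call a window *pure* if it is regular and all its trunk jobs have its color. Each trunk job in a regular window carries at least a fraction $1/(2Z)$ of its mass. So the windows that are not pure have mass at most $(2Zr^2+1)Z^{-3}\le1/Z$, and so do the trunk jobs outside pure windows.

*High jobs.* Suppose that edge $e$ uses $t$ classes. Its high jobs have mass $t$. The high jobs in a pure link have at most the mass of one side, so the pure links of color $e$ hold high mass at most $t-1$. Its pure connectors therefore hold high trunk jobs of mass at least $1-1/Z$. At one end $v$ of $e$, at least $0.45B$ pure connectors hold a high $d_0$-job, and each of these must hold a low $z$-job.

At most $2.55B$ low $z$-jobs remain for the taps of $v$. A tap holding $Y$ jobs of class $z$ has room for one grain if all of them are low, and for none otherwise. Each empty $z$-place admits at most three more grains. Thus the taps and connectors of $v$ hold at most $2.55B/Y+3Z^{-14}B$ of its grains, a fraction of at most $0.86$.

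All other links, connectors and taps starting before $2L\sigma$ are shorter than a grain. The vertex windows of later stages hold at most a fraction $2/B$ of the grains. So at least a tenth of the grains of $v$ are exposed. ■

**Theorem 4** *There is an absolute constant $c'>0$ such that, for every fixed $k\ge1$, it is NP-hard to approximate $P/NA/\sum w_jC_j$ within $1+c'/k$ on instances with $k$ free machines and two unavailable periods on every other machine.*

**Proof.** Take a schedule of cost at most $20kL^2\nu$, and let $U$ be the cover of Lemma 11. The gadget jobs of each vertex cost at least $10kL^2$. We claim that they cost at least $L$ more if the vertex is in $U$.

A finite window long enough for a blocker starts at or after $2L\sigma$. So the claim is immediate unless each free machine holds exactly one blocker of this stage.

In that case, consider a rock or grain $j$ of the stage on a free machine. It either follows the blocker or delays it, and either way it adds at least $L\sigma w_j$ to the cost. It adds the same amount in a window starting at or after $2L\sigma$. If the rock is outside its vertex window, it is in one of these positions and adds $L$. Otherwise it fills that window, and the exposed grains add $L$. This proves the claim, so the schedule costs at least $10kL^2\nu+L|U|$.

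Let $U^*$ be a minimum vertex cover. Since the graph is cubic, $|U^*|\ge\nu/2$. Put $c'=50/L^2$. By Lemma 9, $OPT\le11kL^2\nu$, so a schedule within $1+c'/k$ of optimal costs at most

$$OPT+550\nu\le10kL^2\nu+L|U^*|+1550\nu.$$

From it we obtain a vertex cover with $|U|\le|U^*|+1550\nu/L\le(1+\gamma)|U^*|$. ■
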